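# The cost of small misspecification in variable clustering: low-degree thresholds for two clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approximate $G$-block covariance model of Bunea, Giraud, Luo, Royer and Verzelen, off-diagonal covariances may deviate from a block pattern by a small amount $r$. We study the cost of this deviation for $n$ Gaussian observations of $p$ variables with bounded variances. There are two clusters, and the smaller has between $m$ and $p/4$ elements. A covariance gap of order $r+1/m+\log(p)/n$ is statistically sufficient for exact recovery. When $r=0$ and $n\le p$, a gap of order $\sqrt{p/(nm^2)}+\log(p)/n$ suffices in polynomial time.

We show that the latter rate is unstable. Let $r=p^{-\theta}$ with $1/j<\theta<1/(j-1)$, let $m\ge\sqrt p$, and let $n$ lie between $\log p$ and a small power of $p$. Then the first term must be replaced by $\tau_j=n^{-1/2}(p/m^2)^{1/j}$, in the following sense. A polynomial-time algorithm recovers the clusters at a gap of order $\tau_j+\log(p)/n$. At gaps between $1/n$ and $o(\tau_j/\sqrt D)$, no statistic of degree $D$ distinguishes two clusters from one. For large $j$, this lower bound approaches the rate of pairwise covariance comparisons, even where the exact model can be solved efficiently at the minimax rate. A second construction gives a polynomial loss when $n$ is a large power of $p$ and $r$ is a fixed fraction of the gap.

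## 1. Introduction

Model-based variable clustering defines groups of variables through their covariance matrix and then estimates these groups from a sample. Bunea, Giraud, Luo, Royer and Verzelen [1] carried out this program for block covariance matrices. They derived minimax separation thresholds and analyzed two polynomial-time procedures, COD and PECOK.

Since an exact block structure is an idealization, they also studied an approximate model, in which their guarantees keep the same form. This suggests that a small enough departure from the model is harmless. We show that this is so for exhaustive search, but not for low-degree methods. Two clusters are enough to see the difference.

### 1.1. The approximate block model with two clusters

Let $A$ be the membership matrix of a partition $\{S,S^c\}$ of $[p]$. Write
$$\Sigma=ACA^t+\Gamma,\qquad \Delta(C)=C_{11}+C_{22}-2C_{12},$$
and let $R$ be the off-diagonal part of $\Gamma$. For $m\ge2$, let $\mathcal A(m,\tau,r)$ be the set of covariance matrices with $\max_a\Sigma_{aa}\le2$ that have such a decomposition with
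$$m\le|S|\le p/4,\qquad \Delta(C)\ge\tau,\qquad |R|_\infty\le r .$$
The exact model is the case $r=0$. The partition is identifiable when $\tau>8r$ [1, Proposition 6.1]. The one-cluster class $\mathcal A_0(r)$ consists of the covariance matrices with $\Sigma_{aa}\le2$ and $|\Sigma_{ab}|\le r$ for $a\ne b$.

Under smallness conditions on $R$, COD succeeds when $\tau\gtrsim\sqrt{\log(p)/n}$, and PECOK succeeds when
$$\tau\gtrsim\|\Gamma\|_{op}\Big\{\sqrt{\frac{\log p}{nm}}+\frac{\log p}{n}+\sqrt{\frac{p}{nm^2}}+\frac{p}{nm}\Big\};\tag{1.1}$$
see [1, Theorems 6.2 and 6.5]. For two clusters with $R=0$, a spectral method removes the last term of (1.1). This is known from sparse PCA when $\Gamma=I$ [11]. The resulting rate is better than that of COD when $m\gg\sqrt p$, and it is minimax optimal when $m\ge\sqrt{np}$. We ask how much of this improvement survives when $R\neq0$.

### 1.2. Our contribution

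The answer is given by the sequence of rates
$$\tau_j=\frac1{\sqrt n}\Big(\frac p{m^2}\Big)^{1/j},\qquad j=2,3,\dots$$
The first is the third term of (1.1). For $m>\sqrt p$, they increase to $n^{-1/2}$, which is the rate of COD up to a logarithm.

**(1) No statistical cost.** When $r+1/m\lesssim\log(p)/n$, the minimax threshold is $\log(p)/n$, with no condition on $\|R\|_{op}$ (Theorem 2.1).

**(2) A lower bound at each rate $\tau_j$.** Our main result, Theorem 3.1, gives conditions on $r$ under which statistics of degree $D$ fail below $\tau_j/\sqrt D$. The hard instances are i.i.d. Gaussian samples whose covariance matrix is chosen before the data are drawn.

**(3) A matching algorithm.** Theorem 4.1 attains $\tau_j+\log(p)/n$ in polynomial time when $r$ and $n$ are small enough. The two bounds give Table 1 (Corollary 5.1).

| Perturbation $r=p^{-\theta}$ | Minimax threshold | Low-degree threshold, attained in polynomial time |
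|---|---|---|
| $1/2<\theta<1$ | $\log(p)/n$ | $\sqrt{p/(nm^2)}+\log(p)/n$ |
| $1/3<\theta<1/2$ | $\log(p)/n$ | $n^{-1/2}(p/m^2)^{1/3}+\log(p)/n$ |
| $1/j<\theta<1/(j-1)$ | $\log(p)/n$ | $n^{-1/2}(p/m^2)^{1/j}+\log(p)/n$ |

*Table 1. Thresholds for $\sqrt p\le m\le p/8$ and $\log p\le n\le p^{\delta(\theta)}$. The last column holds up to logarithmic factors, for polylogarithmic degree.*

**(4) A nearly quadratic loss in sample size.** Corollary 5.2 gives examples in which $\log(p)/\tau$ observations suffice in polynomial time when $R=0$, while low-degree methods need almost $1/\tau^2$ observations after a perturbation. Both $|R|_\infty$ and $\|R\|_{op}/m$ can be made smaller than any prescribed power of $\tau$.

The lower bounds are unconditional statements about a restricted class of tests. For general polynomial-time algorithms, they are evidence of hardness and not a proof. The closest earlier results concern adversarial changes to the data matrix [11] and models with many clusters [8]. We compare with both in Section 6.

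### 1.3. Organization of the paper

Section 2 gives the minimax threshold, Section 3 the lower bounds and Section 4 the algorithm. Section 5 combines them, and Section 6 is a discussion. The main proofs are in Appendices A–C.

### 1.4. Notation and distributional assumptions

The rows of the $n\times p$ matrix $\mathbf X$ are i.i.d. $N(0,\Sigma)$, and $\mathbf X_{:a}$ is its $a$-th column. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for entrywise norms and $J$ for the all-ones matrix. The average of a vector $x$ over a set $V$ is $\bar x_V$. The density of $N(y,I_n)$ is $\varphi_y$, and $\varphi=\varphi_0$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the order $j$ and, where present, on an error level $\alpha$.

## 2. The minimax threshold

Both of our estimators use the centered variables $Y_a=X_a-\bar X_{[p]}$. Both find a seed set $V$ and then apply the following step.

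> **Refinement of $V$.** On fresh observations, compute the empirical mean of $Y_a\bar Y_V$ for each $a$. Sort these $p$ numbers and split the variables at the largest gap.

**Theorem 2.1.** *For each $\alpha\in(0,1)$ there is a constant $c$ such that, if*
$$\tau\ge c\Big(r+\frac1m+\frac{\log p}n\Big),\tag{2.1}$$
*then some estimator recovers the partition with probability at least $1-\alpha$, uniformly over $\mathcal A(m,\tau,r)$.*

*Conversely, if $p$ is large, $m\le p/8$ and $\tau\le1\wedge\frac{\log p}{2n}$, then every estimator fails with probability at least $1/2$ at some $\Sigma\in\mathcal A(m,\tau,0)$.*

The estimator searches over all seed sets of size of order $1/\tau$.

## 3. Low-degree lower bounds

A statistic $f(\mathbf X)$ has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ columns of $\mathbf X$. This is the coordinate degree of [13, 5]. The class contains all polynomials of degree $D$. It also contains polynomials of degree $D/2$ in arbitrary entrywise transforms of the sample covariance matrix, such as thresholded covariances.

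We consider sequences of parameters with $p\to\infty$. We say that *degree $D$ fails on $\mathcal A(m,\tau,r)$* if there are two priors on $\Sigma$, giving mass $1-o(1)$ to $\mathcal A(m,\tau,r)$ and to $\mathcal A_0(r)$ respectively, whose induced laws $\mathbb P$ and $\mathbb Q$ of $\mathbf X$ satisfy
$$\sup_{\deg f\le D}\ \frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb P}f\vee\operatorname{Var}_{\mathbb Q}f}}\longrightarrow0 .\tag{3.1}$$
This is the absence of weak separation in the sense of [2].

This testing problem is no harder than clustering. Suppose that $n\to\infty$ and that $r+1/m$ is a small fraction of $\tau$. Estimate $S$ by $\widehat S$ on half of the sample. Reject $\mathcal A_0(r)$ if $m\le|\widehat S|\le p/4$ and the empirical variance of $\bar X_{\widehat S}-\bar X_{\widehat S^c}$ on the other half exceeds $\tau/2$. The true variance is $O(r+1/m)$ under $\mathcal A_0(r)$, and it is $\Delta(C)+O(r+1/m)$ when $\widehat S=S$. So a consistent efficient estimator gives a consistent efficient test.

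**Theorem 3.1.** *Fix $j\ge2$. Let $p\to\infty$ with $n\ge\log p$, $m\ge\sqrt p$, $D\ge1$ and $0<r\le\tau$, and put $\rho=\tau/r$. Assume that*
$$1/n\le\tau=o\big(\tau_j/\sqrt D\big).\tag{3.2}$$
*Then degree $D$ fails on $\mathcal A(m,\tau,r)$ under either of the following conditions:*

*(a) $\big(\rho(\rho+\sqrt n)\log^2p\big)^{j-1}=o(p^2/m^2)$;*

*(b) $n^{3j}\rho^{j-1}=o(p^2/m^2)$ and $r\le n^{-7j}$.*

*Under (b), the priors can be chosen with $C=\operatorname{diag}(\tau,0)$ and $\Gamma\succeq I$. If in addition $n^{3j}\rho^{j-1}=o(p/m)$, they can also be chosen so that $\|R\|_{op}\le mr$ with probability $1-o(1)$.*

To explain the constructions, view the columns of $\mathbf X$ as $p$ points in $\mathbf R^n$. The small cluster moves a fraction of order $m/p$ of them by a common vector. We arrange that this leaves no trace in the first $j-1$ moments of the point cloud.

Under (a), the variables load on $n$ weak factors. We distort the law of the loadings so that it cancels the moments of the cluster.

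Under (b), the weak factors are independent of the factor of the cluster, so such a cancellation cannot be arranged in advance. We divide the large cluster into weakly correlated groups of random proportions. Whatever values the factors take, outside an unlikely event, a small change of these proportions has the same first $j-1$ moments as adding the small cluster. This second construction works for much smaller $r$, and it is the one that matches our algorithm.

## 4. A matching algorithm

The algorithm applies tensor unfolding [14, 3] to the $j$-th moment of the columns.

> **The algorithm of order $j$**
>
> Input: $\mathbf X$ and $m$. Split the observations of $Y$ into blocks $\mathbf Y^{(1)},\dots,\mathbf Y^{(j+1)}$ of $\lfloor n/(j+1)\rfloor$ rows.
>
> 1. Let $\Phi$ be the matrix with columns $\mathbf Y^{(1)}_{:a}\otimes\cdots\otimes\mathbf Y^{(j-1)}_{:a}$, $a\in[p]$.
> 2. Put $T=\mathbf Y^{(j)}\Phi^t$ and compute a leading unit eigenvector $\widehat v$ of $TT^t$.
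> 3. Let $V$ be the set of the $m$ indices with the largest $|\langle\mathbf Y^{(j)}_{:a},\widehat v\rangle|$.
> 4. Refine $V$ on $\mathbf Y^{(j+1)}$.

Forming $T$ takes $O(pn^j)$ operations.

**Theorem 4.1.** *For each $j\ge2$ and $\alpha\in(0,1)$ there is a constant $c$ with the following property. Assume that either*

*(i) $n^j\le\sqrt p\le m$ and $r\le n^{-j/2}$, or*

*(ii) $j=2$, $r=0$ and $n\le p$.*

*If*
$$\tau\ge c\Big(\tau_j+r\Big(\frac pm\Big)^{2/j}+\frac{\log p}n\Big),\tag{4.1}$$
*then the algorithm of order $j$ recovers the partition with probability at least $1-\alpha$, uniformly over $\mathcal A(m,\tau,r)$.*

The middle term of (4.1) requires $\rho^j\gtrsim p^2/m^2$, so that the $j$-th moment of the cluster is visible. Up to a power of $n$, condition (b) of Theorem 3.1 says that the same inequality fails at order $j-1$.

## 5. Consequences

**Corollary 5.1 (matching bounds).** *Let $j\ge2$, $1/j<\theta<1/(j-1)$ and $r=p^{-\theta}$. There is $\delta=\delta(\theta)>0$ such that the following holds for $\log p\le n\le p^\delta$ and $m\ge\sqrt p$.*

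1. *The algorithm of order $j$ succeeds with probability at least $1-\alpha$ when $\tau\ge c(\tau_j+\log(p)/n)$, where $c=c(j,\alpha)$.*
2. *Degree $D$ fails when $1/n\le\tau=o(\tau_j/\sqrt D)$.*

*Proof.* Take
$$\delta=\min\Big\{\theta-\frac1j,\ \frac{\theta}{7j},\ \frac{1-(j-1)\theta}{4j}\Big\}.$$
Then condition (i) of Theorem 4.1 holds, and $r(p/m)^{2/j}\le p^{1/j-\theta}\le1/n$. This proves the first claim.

For the second, (3.2) implies $\tau\le1$ and $m^2/p\le n^{j/2}$ for large $p$. Hence
$$n^{3j}\rho^{j-1}m^2/p^2\le n^{7j/2}p^{(j-1)\theta-1}\to0 .$$
Since also $r\le n^{-7j}\le\tau$, condition (b) holds. ∎

**Corollary 5.2 (nearly quadratic loss).** *Fix integers $j\ge3$ and $B\ge7j$. Let $n\to\infty$, $p=n^{4Bj}$, $m=\lceil\sqrt{np}\rceil$ and $r=n^{-B}$.*

1. *If $\tau\ge c\log(p)/n$, recovery with probability $1-\alpha$ is possible on $\mathcal A(m,\tau,r)$, and it is possible in polynomial time on $\mathcal A(m,\tau,0)$.*
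2. *If $1/n\le\tau=o(n^{-1/2-1/j}/\sqrt D)$, degree $D$ fails on $\mathcal A(m,\tau,r)$. This remains true under the restrictions $\Gamma\succeq I$ and $\|R\|_{op}/m\le n^{-B}$.*

*Proof.* Here $\tau_2\le1/n$ and $\tau_j\asymp n^{-1/2-1/j}$, while $n^{3j}\rho^{j-1}\le n^{3j+B(j-1)}=o(p/m)$ for $\tau\le 1$. Apply Theorems 2.1, 4.1(ii) and 3.1(b). ∎

On these instances, $R$ is small enough for the population version of PECOK to be exact [1, Corollary 6.4]. COD solves them at $\tau\asymp\sqrt{\log(p)/n}$. As $j$ is arbitrary, no fixed improvement of its exponent $1/2$ holds for low-degree methods across these examples.

The loss also occurs when $n$ is a large power of $p$.

**Corollary 5.3 (larger samples).** *Fix $\rho\ge1$. Assume that $m\ge\sqrt p$, $n\ge\log p$ and $n\log^4p=o(p^2/m^2)$. Then degree $D$ fails on $\mathcal A(m,\tau,\tau/\rho)$ when $1/n\le\tau=o(\tau_3/\sqrt D)$.*

This is Theorem 3.1(a) with $j=3$. For example, take $m=p^{3/5}$ and $n=p^{3/4}$. The exact model is solved in polynomial time at a gap of order $\tau_2$, whereas $\tau_3=p^{1/30}\tau_2$.

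## 6. Discussion

### 6.1. Comparison with sparse PCA

With $\Gamma=I$ and $C=\operatorname{diag}(\tau,0)$, our model is the spiked covariance model. Its computational limits are studied in [4, 10] and correspond to the rate $\tau_2\wedge n^{-1/2}$.

D'Orsi, Kothari, Novikov and Steurer [11] showed that small additive changes to the *data matrix* raise the low-degree threshold. Their perturbation may depend on the realized noise and signal, so the perturbed rows need not form a Gaussian sample. Our perturbation acts only on the covariance matrix and is chosen before sampling.

Matching moments along a hidden direction is the method of Diakonikolas, Kane and Stewart [9], and it also underlies [11]. What we add is two ways to realize it through a covariance matrix, together with the dependence of the threshold on $|R|_\infty$.

### 6.2. Comparison with models with many clusters

The computational gap discussed in [1] arises when the number $K$ of clusters grows. Low-degree bounds in that direction were proved in [12, 7, 8].

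For $K>n$ balanced groups with Gaussian centers, Carpentier and Verzelen [8] obtain a threshold that equals $\tau_j$ in our notation, with $j=\lceil2\log K/\log n\rceil$. There, the other clusters hide the low-order moments, and construction (b) rests on a related idea. Their clusters all have the same strength, and $K$ determines the order $j$. Here there are two target clusters, the hiding is done by correlations polynomially weaker than the signal, and their size determines $j$.

### 6.3. Scope

The lower bounds use clusters of very different sizes. We prove that they are matched for $n\le p^{\delta}$ and $1/\theta\notin\mathbf N$. We do not determine the threshold when $\tau/r$ is bounded.

Failure at polylogarithmic degree is commonly taken to predict failure in polynomial time. General forms of this prediction have counterexamples; see [6] and the discussion in [8]. None of our theorems assumes it.

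## Appendix A. Preliminaries and proof of Theorem 2.1

In Appendices A and C, "with high probability" means with failure probability at most $\alpha/10$. The constant $c$ is large, and hidden constants do not depend on it.

Assume (2.1) and let $\Sigma\in\mathcal A(m,\tau,r)$. Put
$$\Delta=\Delta(C),\qquad s=|S|,\qquad u=\mathbf 1_S-\tfrac sp\mathbf 1,\qquad \bar r=r+1/p .$$
Since $|C|_\infty\le2+r$ and $r\le\Delta/8$, we have $\Delta\le16$ and $|\Gamma|_\infty\lesssim1$. In particular $n\gtrsim c\log p$. Also $u_a\ge3/4$ on $S$, $-1/4\le u_a<0$ on $S^c$, $|u|_1\le2s$ and $|u|^2\asymp s$.

Centering maps $ACA^t$ to $\Delta uu^t$. Hence $\Omega=\operatorname{Cov}(Y)$ satisfies
$$\Omega_{ab}=\Delta u_au_b+O(\mathbf 1_{a=b}+\bar r).\tag{A.1}$$
Let $Z=\langle Y,u\rangle/|u|^2=\bar X_S-\bar X_{S^c}$. By (A.1),
$$\operatorname{Var}Z=\Delta+O(\bar r+1/s),\qquad\operatorname{Cov}(Y_a,Z)=\Delta u_a+O(\bar r+1/s).\tag{A.2}$$
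Let $\Pi$ be the orthogonal projector onto the span of $\mathbf 1_S$ and $\mathbf 1_{S^c}$, and put $E=Y-uZ=(I-\Pi)X$. Its covariance $\Psi=(I-\Pi)\Gamma(I-\Pi)$ satisfies
$$|\Psi_{ab}|\lesssim\mathbf 1_{a=b}+\mathbf 1_{a,b\in S}/s+\bar r.\tag{A.3}$$
We never use independence of $Z$ and $E$.

**Lemma A.1.** *Assume (2.1). If $\bar u_V\ge1/2$ and $|V|\ge\sqrt c/\Delta$, then refining $V$ on a fresh block of $\asymp n$ observations recovers the partition with high probability.*

*Proof.* By (A.1),
$$\mathbb E[Y_a\bar Y_V]=\Delta u_a\bar u_V+O(\bar r+1/|V|),$$
while $\operatorname{Var}Y_a\lesssim1$ and $\operatorname{Var}\bar Y_V\lesssim\Delta$. By Bernstein's inequality and a union bound, all empirical means are within $O(\sqrt{\Delta\log(p)/n})$ of their expectations. They are therefore within $\Delta/10$ of $\Delta u_a\bar u_V$. This last quantity takes one value on $S$ and another on $S^c$, and the two differ by at least $\Delta/2$. ∎

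**Proof of Theorem 2.1.** Let $\ell=\lceil\sqrt c/\tau\rceil$, so that $\ell\le m$ and $\ell\log(p)/n\lesssim c^{-1/2}$. On the first half of the sample, choose $V$ of size $\ell$ to maximize the empirical mean of $\bar Y_V^2$.

By (A.1), $\operatorname{Var}\bar Y_V=\Delta(\bar u_V^2+O(c^{-1/2}))$. Apply a $\chi^2$ tail bound and a union bound over at most $p^\ell$ sets. With high probability, every empirical mean is within a factor $1+O(c^{-1/4})$ of this variance. Subsets of $S$ have $\bar u_V\ge3/4$, so the maximizer has $|\bar u_V|\ge1/2$. Since $\bar u_V\ge-1/4$, Lemma A.1 applies on the second half.

For the converse, fix $S_0$ of size $m$. Consider the matrices $I+\tau\mathbf 1_S\mathbf 1_S^t$ with $S=S_0\cup\{a\}$, $a\notin S_0$. Conditioning on the latent factor shows that each sample law has Kullback–Leibler divergence at most $n\tau/2$ from the law with $S=S_0$. By Fano's inequality, the maximal error probability is at least
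$$1-\frac{n\tau/2+\log2}{\log(p-m)}\ge\frac12 .\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Put $\varepsilon=2m/p$, which tends to zero under (a) or (b). In both alternative priors, each variable joins $S$ independently with probability $\varepsilon$. Thus $m\le|S|\le p/4$ with probability $1-o(1)$. By (3.2) and $m^2\ge p$,
$$Dn\tau^2\to0,\qquad \frac{m^2}p\big(\tau\sqrt{nD}\big)^j\to0,\qquad \frac{m^2}p\le n^{j/2}\ \text{ for large }p.\tag{B.1}$$

### B.1. An overlap bound

**Lemma B.1.** *Let $\omega,v,v'$ be independent, with $v$ and $v'$ identically distributed. Let $h(\omega,v)\in[0,1]$, and let $q_\omega$ and $q_{\omega,v}$ be densities on $\mathbf R^n$, the latter defined when $h>0$. Suppose that*
$$\mathbb Q=\mathbb E[q_\omega^{\otimes p}],\qquad\mathbb P\ge\mathbb P_0:=\mathbb E[h(\omega,v)\,q_{\omega,v}^{\otimes p}],\qquad\mathbb Eh\to1 .$$
*Put $\ell_v=q_{\omega,v}/q_\omega-1$ and $k=\int\ell_v\ell_{v'}q_\omega$. Suppose that, whenever $h(\omega,v)h(\omega,v')>0$,*
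$$|k|\lesssim\varepsilon^2e^{|U|}\big(|U|^j+\zeta\big).\tag{B.2}$$
*Here $\zeta=o(p/m^2)$ is deterministic, and $U=U(\omega,v,v')$ satisfies $\mathbb Ee^{tU}\le e^{O(t^2n\tau^2)}$ for all real $t$. Then (3.1) holds.*

*Proof.* Normalize $f$ so that $\mathbb E_{\mathbb Q}f=0$ and both variances are at most $1$. Let $\eta=1-\mathbb Eh$. The Cauchy–Schwarz inequality for the measure $\mathbb P-\mathbb P_0$ gives
$$\Big|\int f\,d\mathbb P_0-(1-\eta)\mathbb E_{\mathbb P}f\Big|\le\sqrt\eta .$$

To bound $\int f\,d\mathbb P_0$, expand
$$\frac{q_{\omega,v}^{\otimes p}}{q_\omega^{\otimes p}}=\sum_{V\subset[p]}\ \prod_{a\in V}\ell_v(\mathbf X_{:a}).$$
Under $q_\omega^{\otimes p}$, terms with different $V$ are orthogonal, and terms with $|V|>D$ are orthogonal to $f$. The empty set contributes $-\mathbb E[(1-h)\int f\,dq_\omega^{\otimes p}]$, which is at most $\sqrt\eta$ in absolute value.

Let $\bar k$ be the right side of (B.2), including its constant. By Cauchy–Schwarz, the square of the remaining contribution is at most
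$$\sum_{t=1}^D\binom pt\mathbb E\big[h(\omega,v)h(\omega,v')k^t\big]\le\exp\big(p\|\bar k\|_{L^D}\big)-1 .$$
The assumption on $U$ gives $\|e^{|U|}\|_{L^{2D}}\le2e^{O(Dn\tau^2)}$ and $\|U\|_{L^{2jD}}\lesssim\tau\sqrt{nD}$. By Hölder's inequality and (B.1),
$$p\|\bar k\|_{L^D}\lesssim\frac{m^2}p\Big(\big(\tau\sqrt{nD}\big)^j+\zeta\Big)\to0 .$$
Hence $\mathbb E_{\mathbb P}f\to0$ uniformly in $f$. ∎

### B.2. Condition (a): cancelling the moments

**The priors.** Put $\lambda^2=\rho(\rho+\sqrt n)\log^2p$ and $\sigma^2=\tau/\lambda^2$. Let $He_l$ be the Hermite polynomials and let $g\sim N(0,1)$.

The bilinear form $\mathbb E[P(g)P'(g)\mathbf 1_{|g|\le1}]$ is nondegenerate on polynomials of degree less than $j$. So there is a function $\psi$, equal to such a polynomial on $[-1,1]$ and to zero elsewhere, with
$$\mathbb E[\psi(g)He_l(g)]=\lambda^l\quad(0\le l<j),\qquad\|\psi\|_\infty\lesssim\lambda^{j-1}.$$
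Condition (a) gives $\varepsilon\|\psi\|_\infty\to0$.

Let $\Sigma_{ab}=\mathbf 1_{a=b}+\sigma^2\langle w_a,w_b\rangle$, with loadings $w_a\in\mathbf R^n$. Under the null prior, the $w_a$ are i.i.d. $N(0,I_n)$. Under the alternative, draw $v$ uniformly on the unit sphere. Given $v$ and $S$, draw the loadings independently, with density
$$\varphi_{\lambda v}(w)\quad\text{if }a\in S,\qquad\frac{1-\varepsilon\psi(\langle w,v\rangle)}{1-\varepsilon}\,\varphi(w)\quad\text{if }a\notin S.$$

The vectors $g_a=w_a-\lambda v\mathbf 1_{a\in S}$ are conditionally independent, with densities at most $2\varphi$. Since $n\ge\log p$, with probability $1-o(1)$ we have, for all $a\ne b$,
$$|\langle g_a,g_b\rangle|\lesssim\sqrt{n\log p},\qquad|\langle g_a,v\rangle|\lesssim\sqrt{\log p},\qquad|g_a|^2\lesssim n.$$
With $C=\operatorname{diag}(\tau,0)$, it follows that
$$|R|_\infty\lesssim\tau\Big(\frac{\sqrt{n\log p}}{\lambda^2}+\frac{\sqrt{\log p}}{\lambda}\Big)=o(r),\qquad\Sigma_{aa}=1+O(\tau\sqrt n)\le2 .$$
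The same bounds place the null matrix in $\mathcal A_0(r)$ with probability $1-o(1)$.

**The overlap.** We can write $\mathbf X_{:a}=\sigma Fw_a+e_a$, where the $n\times n$ matrix $F$ and the vectors $e_a$ have i.i.d. standard Gaussian entries. Take $\omega=F$ and $h=\mathbf 1\{\|F\|_{op}\le3\sqrt n\}$, so that $\mathbb Eh\to1$. Given $(F,v)$, the columns are i.i.d.

Under the alternative, a loading has density $(1+\varepsilon\chi(\langle w,v\rangle))\varphi(w)$, where
$$\chi(t)=e^{\lambda t-\lambda^2/2}-\psi(t).$$
Hence $\ell_v(x)=\varepsilon\,\mathbb E[\chi(\langle w,v\rangle)\mid x]$, computed under the null given $F$. Two conditionally independent draws of $w$ given $x$ are jointly Gaussian, with cross-covariance
$$M=\sigma^2F^t(I+\sigma^2FF^t)^{-1}F .$$
Mehler's formula gives $k=\varepsilon^2\sum_l\chi_l^2\,(v^tMv')^l$, where the $\chi_l$ are the orthonormal Hermite coefficients of $\chi$.

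These coefficients vanish for $l<j$. For $l\ge j$, we have $\chi_l^2\le2\lambda^{2l}/l!+2\psi_l^2$, and $\sum_l\psi_l^2\lesssim\lambda^{2j-2}$. Since $|v^tMv'|\le1$, the bound (B.2) holds with $\zeta=0$ and $U=h\lambda^2v^tMv'$.

Finally, $h\lambda^2\|M\|_{op}\le9n\tau$, and $\mathbb Ee^{\langle y,v'\rangle}\le e^{|y|^2/(2n)}$ for each fixed $y$. So $U$ satisfies the assumption of Lemma B.1, which proves case (a).

### B.3. Condition (b): hiding the moments

**The priors.** Put $N=n^{2j-1}$. For the last assertion of the theorem, put $N=n^{2j-1}\lceil p/m\rceil$ instead. In both cases the hypothesis gives
$$\varepsilon^2Nn^{j+1}\rho^{j-1}\to0,\tag{B.3}$$
and in particular $N\le p$ for large $p$.

Draw $\xi\sim N(0,n^{-2}(I_N-J/N))$ and put $\pi=(\mathbf 1+\xi)/N$. With probability $1-o(1)$, we have $|\xi|_\infty\le1/2$. If some $\pi_i$ is negative, use uniform weights instead. Assign each variable outside $S$ independently to one of the groups $B_1,\dots,B_N$, with probabilities $\pi$. Set
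$$\Sigma=I+\tau\mathbf 1_S\mathbf 1_S^t+r\sum_{i=1}^N\mathbf 1_{B_i}\mathbf 1_{B_i}^t .$$
The null prior is the same with $S=\emptyset$.

With $C=\operatorname{diag}(\tau,0)$, we have $\Gamma\succeq I$, $|R|_\infty\le r$ and $\Sigma_{aa}\le2$. For the larger choice of $N$, each group has conditional expected size $o(m)$ when $|\xi|_\infty\le1/2$. Since $m\ge\sqrt p$, all groups then have size at most $m$ with probability $1-o(1)$. In that event $\|R\|_{op}\le mr$.

Let $z\sim N(0,\tau I_n)$ and $f_i=\sqrt r\,g_i$, with $g_i\sim N(0,I_n)$, be the independent sampled values of the latent factors. Given these and $\pi$, the columns are i.i.d. Their density is $\sum_i\pi_i\varphi_{f_i}$ under the null, and
$$(1-\varepsilon)\sum_i\pi_i\varphi_{f_i}+\varepsilon\varphi_z\tag{B.4}$$
under the alternative.

**Step 1: interpolation.** Let $H(y)$ be the vector of orthonormal Hermite polynomials on $\mathbf R^n$ of degree less than $j$. It satisfies $|H(y)|^2\lesssim(n+|y|^2)^{j-1}$. The matrix $G=N^{-1}\sum_iH(g_i)H(g_i)^t$ therefore obeys
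$$\mathbb E\|G-I\|_F^2\le\mathbb E|H(g_1)|^4/N\lesssim1/n .$$
So the event
$$\mathcal E=\Big\{G\succeq I/2,\quad\max_i|g_i|\le3\sqrt n,\quad|z|^2\le2n\tau\Big\}$$
has probability $1-o(1)$.

On $\mathcal E$, define $\beta_i=N^{-1}H(g_i)^tG^{-1}H(z/\sqrt r)$. Then $\sum_i\beta_iH(g_i)=H(z/\sqrt r)$, which means that
$$\sum_i\beta_iP(f_i)=P(z)\quad\text{for every polynomial $P$ of degree less than }j.\tag{B.5}$$
In particular $\sum_i\beta_i=1$. Moreover,
$$|\beta|_1^2\le N|\beta|^2\le2|H(z/\sqrt r)|^2\lesssim(n\rho)^{j-1}.\tag{B.6}$$

**Step 2: changing the weights.** Put $\tilde\pi=(1-\varepsilon)\pi+\varepsilon\beta$, where $\pi=(\mathbf 1+\xi)/N$. Then $\tilde\pi=(\mathbf 1+\tilde\xi)/N$ with
$$\tilde\xi=(1-\varepsilon)\xi+\varepsilon(N\beta-\mathbf 1).$$
Given $(f,z)\in\mathcal E$, both $\xi$ and $\tilde\xi$ are Gaussian on $\mathbf 1^\perp$. Call their densities $\gamma$ and $\tilde\gamma$. Their Kullback–Leibler divergence is
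$$O\big(\varepsilon^2n^2N^2|\beta|^2+\varepsilon^2N\big),$$
which tends to zero uniformly on $\mathcal E$, by (B.3) and (B.6).

We apply Lemma B.1 with $v=z$ and $\omega=(f,\tilde\xi)$, where $\tilde\xi$ is now given the law $\gamma$. The vector $\pi$ is recovered from $(\omega,z)$ by inverting the affine map above. Set
$$h=\mathbf 1_{\mathcal E}\;\mathbf 1\{\pi\ge0,\ \tilde\pi\ge0\}\;\min\big\{1,\tilde\gamma(\tilde\xi)/\gamma(\tilde\xi)\big\}.$$
Since $h\gamma\le\tilde\gamma$, the change of variables gives $\mathbb P\ge\mathbb P_0$. The measure $\gamma\wedge\tilde\gamma$ has mass $1-o(1)$. The constraint $\tilde\pi\ge0$ holds with probability $1-o(1)$ under $\gamma$, and $\pi\ge0$ does so under $\tilde\gamma$. Hence $\mathbb Eh\to1$.

When $h>0$, the null density and (B.4) become
$$q_\omega=\sum_i\tilde\pi_i\varphi_{f_i},\qquad q_{\omega,z}=q_\omega+\varepsilon\Big(\varphi_z-\sum_i\beta_i\varphi_{f_i}\Big).$$

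**Step 3: the overlap.** Write
$$L_y=\frac{\varphi_y}{\varphi}=\sum_{l\ge0}L_y^{(l)},\qquad L_y^{(l)}(x)=\frac1{l!}\,\mathbb E_{g\sim N(0,I_n)}\big(y^tx+\sqrt{-1}\,y^tg\big)^l .$$
The term $L_y^{(l)}$ is a polynomial of degree $l$ in $y$, and $\int L_y^{(l)}L_{y'}^{(l')}\varphi=\mathbf 1_{l=l'}\langle y,y'\rangle^l/l!$. Let $L_y^{<j}$ and $L_y^{\ge j}$ denote the partial sums. By (B.5),
$$\sum_i\beta_iL_{f_i}=L_z^{<j}+e_z,\qquad\text{where } e_z=\sum_i\beta_iL_{f_i}^{\ge j}.$$
With $w=\varphi/q_\omega$, we obtain
$$k=\varepsilon^2\int\big(L_z-L_z^{<j}-e_z\big)\big(L_{z'}-L_{z'}^{<j}-e_{z'}\big)\,w\,\varphi .\tag{B.7}$$

Let $\|\cdot\|$ denote the $L^4(\varphi_\mu)$ norm for any $\mu$ with $|\mu|\le2\sqrt n$. Gaussian moment bounds give
$$\|L_y^{(l)}\|\le\frac{|y|^l(2\sqrt n+4\sqrt l)^l}{l!}\le\big(6e|y|\sqrt n\big)^l .$$
On $\mathcal E$, we have $|z|\le\sqrt n$ and $|f_i|\le3\sqrt{nr}$. Using (B.6) and $n\sqrt r\to0$, we get
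$$\|L_z^{<j}\|\lesssim n^{j-1},\qquad\|e_z\|\lesssim(n\rho)^{(j-1)/2}(n\sqrt r)^j\le n^{2j}\sqrt r .$$

Next, put $t_i=\log L_{f_i}$. Under $\varphi_\mu$, this is a Gaussian variable whose mean and standard deviation are $O(n\sqrt r)$. Jensen's inequality and $1/t\ge2-t$ give
$$\sum_i\tilde\pi_i(1-e^{t_i})\le w-1\le\sum_i\tilde\pi_i(e^{-t_i}-1).$$
Therefore $\|w-1\|\lesssim n\sqrt r$.

Now expand (B.7), using $L_z\varphi=\varphi_z$ and $L_zL_{z'}\varphi=e^{\langle z,z'\rangle}\varphi_{z+z'}$. Each term is an integral against $\varphi_\mu$ with $\mu\in\{0,z,z',z+z'\}$. By Hölder's inequality, replacing $w$ by $1$ and $e_z,e_{z'}$ by $0$ changes the integral by $O(e^{|\langle z,z'\rangle|}n^{3j-1}\sqrt r)$. After this replacement, the integral equals $\sum_{l\ge j}\langle z,z'\rangle^l/l!$.

Thus (B.2) holds with
$$U=\langle z,z'\rangle\mathbf 1\{|z|^2\le2n\tau\},\qquad\zeta=n^{3j-1}\sqrt r .$$
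Conditioning on $z$ gives $\mathbb Ee^{tU}\le e^{t^2n\tau^2}$. By (B.1) and $r\le n^{-7j}$, we have $\zeta m^2/p\le1/n\to0$. Lemma B.1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

In both cases, (4.1) implies (2.1) up to a constant factor, so Appendix A applies. We write $n$ for the block size, which changes only constants. Let $z^{(i)}$ and $\mathbf E^{(i)}$ be the observations of $Z$ and $E$ in block $i$. By (A.2), with high probability $|z^{(i)}|^2\ge0.9\,n\Delta$ for all $i$.

Put $\Lambda=s^2\Delta^j$. The hypotheses imply
$$\bar r+1/m\lesssim\Delta/c,\qquad s\Delta^{j-1}\gtrsim c,\qquad pn^{-j/2}+p^2\bar r^{\,j}\lesssim\Lambda/c .\tag{C.1}$$
For the second bound in case (i), use $s\ge n^j$ and $\Delta\gtrsim c/n$. For the third, use $p^{-1}(p/m)^{2/j}\le1/m$.

**Step 1: the signal.** Let $\nu=\sum_au_a^j$. Since $s\le p/4$, we have $\nu\asymp s$. By independence of the blocks, $\mathbb E|\Phi u-\nu\,z^{(1)}\otimes\cdots\otimes z^{(j-1)}|^2$ equals
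$$n^{j-1}\Big(\sum_{a,b}u_au_b\Omega_{ab}^{j-1}-2\nu\sum_au_a\operatorname{Cov}(Y_a,Z)^{j-1}+\nu^2(\operatorname{Var}Z)^{j-1}\Big).$$
Insert (A.1) and (A.2). The leading terms cancel, and by (C.1) the remainder is
$$O\big(n^{j-1}(s+s^2\bar r\Delta^{j-2})\big)=O\big(s^2(n\Delta)^{j-1}/c\big).$$
Write $z=z^{(j)}$. By Markov's inequality, with high probability
$$|z|^2|\Phi u|^2\gtrsim n^j\Lambda .\tag{C.2}$$

**Step 2: the noise.** Let $\Xi=\Phi\Psi\Phi^t$. We claim that, with high probability,
$$\sqrt n\,\|\Xi\|_F+n\|\Xi\|_{op}\lesssim n^j\Lambda/c .\tag{C.3}$$

In case (ii), $\|\Psi\|_{op}\lesssim1$ and $\Psi u=0$. Hence $\Xi=\mathbf E^{(1)}\Psi\,\mathbf E^{(1)t}$ is an $n\times n$ matrix of norm $O(p)$ with high probability. The claim then follows from (C.1).

In case (i), we have $\mathbb E\Xi=\sigma^2I$. By (A.1), (A.3) and (C.1),
$$\sigma^2=\sum_{a,b}\Psi_{ab}\Omega_{ab}^{j-1}\lesssim p+s^2\bar r\Delta^{j-1}+p^2\bar r^{\,j}\lesssim n^{j/2}\Lambda/c .\tag{C.4}$$
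For indices $a,b,a',b'$, put $x=\Omega_{ab}\Omega_{a'b'}$, $y=\Omega_{aa'}\Omega_{bb'}$ and $y'=\Omega_{ab'}\Omega_{ba'}$. Wick's formula, applied in each block, gives
$$\mathbb E\|\Xi-\sigma^2I\|_F^2=\sum_{a,b,a',b'}\Psi_{ab}\Psi_{a'b'}\Big[(nx+n^2y+ny')^{j-1}-(nx)^{j-1}\Big].$$
Exchanging $a'$ and $b'$ exchanges $y$ and $y'$. It follows that
$$\mathbb E\|\Xi-\sigma^2I\|_F^2\lesssim n^{2j-2}\sum_{l=1}^{j-1}\operatorname{tr}(M_lN_lM_lN_l)$$
for any symmetric matrices with $(M_l)_{ab}\gtrsim|\Psi_{ab}||\Omega_{ab}|^{j-1-l}$ and $(N_l)_{ab}\gtrsim|\Omega_{ab}|^l$. Let $\tilde u_a=|u_a|$. By (A.1) and (A.3), we may take
$$M_l=\big(I+\mathbf 1_S\mathbf 1_S^t/s\big)+\bar r\Delta^{j-1-l}\tilde u\tilde u^t+\bar r^{\,j-l}J,\qquad N_l=I+\Delta^l\tilde u\tilde u^t+\bar r^{\,l}J .$$

For positive semidefinite $M$ and $N$,
$$\operatorname{tr}(MNMN)^{1/2}=\|M^{1/2}NM^{1/2}\|_F=\|N^{1/2}MN^{1/2}\|_F .$$
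This quantity is subadditive in each argument, and it equals $w^tMw$ when $N=ww^t$. Summing over the nine pairs of components and using $\bar r\le\Delta\lesssim1$, we get
$$\operatorname{tr}(M_lN_lM_lN_l)^{1/2}\lesssim\sqrt p+p\bar r+s\Delta+s^2\bar r\Delta^{j-1}+p^2\bar r^{\,j}.$$
Condition (i) gives $\sqrt p+p\bar r\lesssim pn^{-j/2}$. By (C.1), the right side is therefore $O(\Lambda/c)$.

By Markov's inequality, $\|\Xi-\sigma^2I\|_F\lesssim n^{j-1}\Lambda/c$ with high probability. Since $\Xi$ has dimension $n^{j-1}$, the left side of (C.3) is at most $2n^{j/2}\sigma^2+2n\|\Xi-\sigma^2I\|_F$. With (C.4), this proves the claim.

**Step 3: the eigenvector.** We have $T=z(\Phi u)^t+W$, where $W=\mathbf E^{(j)}\Phi^t$. Given $\Phi$, the rows of $W$ are i.i.d. $N(0,\Xi)$. For a fixed unit vector $v$, the inequality of Laurent and Massart [15, Lemma 1] gives
$$\big||W^tv|^2-\operatorname{tr}\Xi\big|\le2\sqrt t\,\|\Xi\|_F+2t\|\Xi\|_{op}$$
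with probability at least $1-2e^{-t}$. Apply this with $t=4n$ on a $1/4$-net of the sphere, of size at most $9^n$. By (C.3),
$$\|WW^t-(\operatorname{tr}\Xi)I\|_{op}\lesssim n^j\Lambda/c .$$
Markov's inequality also gives $|W\Phi u|^2\lesssim n\|\Xi\|_{op}|\Phi u|^2$ with high probability. Together with (C.2) and (C.3), these bounds yield
$$\big\|TT^t-(\operatorname{tr}\Xi)I-|\Phi u|^2zz^t\big\|_{op}\lesssim c^{-1/2}|z|^2|\Phi u|^2 .$$
Comparing the Rayleigh quotients of $\widehat v$ and $z/|z|$, we obtain $\langle\widehat v,z\rangle^2\ge n\Delta/2$ for large $c$.

**Step 4: the seed set.** Let $\ell=\lceil\sqrt c/\Delta\rceil$. By (C.1), $\ell\le m/4$ and $\ell\bar r\lesssim1$. By (A.3), every $\ell\times\ell$ principal submatrix of $\Psi$ then has norm $O(1)$. Gaussian concentration and a union bound show that, with high probability, every set of $\ell$ columns of $\mathbf E^{(j)}$ has squared operator norm
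$$O(n+\ell\log p)=O(c^{-1/2}\ell n\Delta).$$
Consequently, fewer than $\ell$ indices $a$ satisfy $|\langle\mathbf E^{(j)}_{:a},\widehat v\rangle|>\sqrt{n\Delta}/6$. Call them exceptional.

The score of variable $a$ is the absolute value of $u_a\langle z,\widehat v\rangle+\langle\mathbf E^{(j)}_{:a},\widehat v\rangle$. We have $|u_a|\ge3/4$ on $S$ and $|u_a|\le1/4$ elsewhere, and $\frac12\sqrt{n\Delta/2}>\frac13\sqrt{n\Delta}$. So every non-exceptional member of $S$ scores higher than every non-exceptional member of $S^c$.

Since $|V|=m\le s$, the set $V$ contains fewer than $\ell\le m/4$ elements of $S^c$. Hence $\bar u_V\ge1/2$, and Lemma A.1 applies to the last block. ∎
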